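# Learning Equilibrium Values of Smoothed General-Sum Stochastic Games Can Take Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Bowling (2000) showed that one equilibrium backup can double an error, and asked when a learned model is accurate enough to trust its equilibrium. We answer this for two-player discounted games with $S$ states and at most $A$ actions, whose rewards are randomly perturbed and observed with noise. If the equilibrium is unique and completely mixed throughout a neighborhood of the game, then $A^{2S}$ samples, times a polynomial, suffice to learn its values. The exponent is exact. For every discount factor and every $\kappa>0$, some such games require $A^{(2-\kappa)S}$ samples for constant accuracy, under small perturbations that do not shrink with $S$. Without the assumption, the worst-case growth in $S$ is $2^{\Theta(AS)}$.

## 1. Introduction

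An agent that learns from experience never knows its environment exactly. With one agent, or two strictly opposed agents, this is a mild problem. Values depend on the model in a Lipschitz way, and polynomially many samples determine them (Zhang et al., 2020).

General-sum games behave differently. Hu and Wellman (1998) proposed a Q-learning method for their equilibrium values. Bowling (2000) refuted its contraction lemma with a game in which an error of $\epsilon$ becomes $2\epsilon$ before discounting. He also considered learning a model and solving it, and left open whether this meets similar trouble and how accurate the model must be.

In this paper we determine how far such amplification can go. One near-tie can make a value arbitrarily hard to learn, so we perturb every reward at random, as in smoothed analysis (Spielman & Teng, 2004). We show that errors can still be multiplied at state after state, and that no learner escapes the cost. For completely mixed equilibria, the largest sustainable factor per state is, in the limit, the number of actions. With two actions this is Bowling's factor of two.

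Section 2 gives the framework. Section 3 reviews earlier work and states the results. Section 4 constructs the hard games and proves the matching upper bounds. Section 5 discusses consequences and limitations.

## 2. Stochastic Game Framework

A game has a row player (player 1), a column player (player 2), and $S$ states. In each state both players have the same number of actions, at most $A\ge2$, numbered from 0. The transition function is $T$, the discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. The rewards $r^i(s,a,b)$ form a vector $r\in\mathbb R^K$, where $K\le2SA^2$.

**Equilibria.** An *equilibrium* is a pair $\pi$ of stationary policies that is a Nash equilibrium from every state. One always exists (Fink, 1964). A pair $\pi$ is an equilibrium with values $V$ exactly when each $\pi(s)$ is a Nash equilibrium, with payoffs $V(s)$, of the matrix game

$$Q^i(s,a,b)=r^i(s,a,b)+\gamma\sum_{s'}T(s'\mid s,a,b)V^i(s').$$

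It is *completely mixed* if every action has positive probability.

**Smoothed Games.** Fix a *base game* with rewards in $[-\frac12,\frac12]$, and fix $\sigma\in(0,\frac14]$. The *smoothed game* adds to every reward an independent number drawn uniformly from $[-\sigma,\sigma]$. This is done once, before learning.

The *neighborhood* $\mathcal N$ consists of the games whose rewards and transition probabilities are within $2\sigma$ of the base game's, with impossible transitions remaining impossible. All values of these games lie in $[-H,H]$.

**Samples.** A learner adaptively chooses triples $(s,a,b)$. For each it receives a next state and both rewards, the latter with independent standard Gaussian noise. Success probabilities are taken over both the smoothing and the learning.

## 3. Model-Based Learning for General-Sum Games

The *model-based learner* samples all triples equally often. It forms the empirical game, clips its rewards to $[-1,1]$, and returns the values $\hat V$ of any equilibrium. This approach is attractive because value iteration need not find stationary equilibria (Zinkevich et al., 2005).

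Two earlier results are closest to ours. Doraszelski and Escobar (2010) proved that the equilibria of almost every game are stable under small enough changes, without quantifying "small enough." Subramanian, Sinha and Mahajan (2023) proved that polynomially many samples give an *approximate* equilibrium, from which no player gains much by deviating. In their Section 2.5.1 they ask whether its value is close to that of an exact equilibrium, and settle the zero-sum case.

Approximate and exact equilibria can be far apart in specially constructed games (Etessami & Yannakakis, 2010). Smoothing also does not remove the computational difficulty of matrix games (Chen et al., 2009). Our lower bound holds for most games in a cube of fixed width, against learners with unlimited computation.

**Theorem 1.** *There is an absolute constant $\epsilon_0>0$ with the following property. For all $\gamma\in(0,1)$, $A\ge2$ and $\kappa\in(0,1)$ there is a $\sigma>0$ such that, for all large enough $S$, there is an $S$-state base game of each of these kinds.*

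*(a) It satisfies Assumption 1 below. In this case let $d=A$.*

*(b) Only the row player affects transitions, and the smoothed game almost surely has a unique equilibrium. In this case let $d=2^{A-1}$.*

*In the smoothed game, any learner using at most $d^{(2-\kappa)S}$ samples has probability less than $1/10$ of estimating the row player's equilibrium value at the start state to within $\epsilon_0$. This holds even if the learner is told the transitions and all rewards but one.*

**Theorem 2.** *Fix any base game, any $\sigma$, and $\epsilon,\delta\in(0,1)$. With*

$$\Delta^2\cdot\mathrm{poly}(S,A,H,1/\sigma,1/\epsilon,1/\delta)$$

*samples, the model-based learner achieves the following with probability at least $1-\delta$. For each $i$ and $s$, the number $\hat V^i(s)$ is within $\epsilon$ of $V^i(s)$ for some equilibrium of the smoothed game. Here (a) $\Delta=A^S$ under Assumption 1, and (b) $\Delta=2^{O(AS)}$ with no assumption.*

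**Assumption 1.** *Every game in $\mathcal N$ has exactly one equilibrium, and it is completely mixed.*

In Theorem 2 the equilibrium may depend on $i$ and $s$. When it is unique, the whole value function is learned.

## 4. Hard Games and Matching Bounds

Repeated amplification alone would push values out of their range. We therefore alternate it with states that fold the range back onto itself.

### 4.1 Three Matrix Games

A *pencil* is a matrix $C(x)=C^0+xC^1$, where $x\in X=[-2,2]$ stands for a successor's value. We write $p$ and $y$ for the row and column strategies, and $I$ for the identity matrix. Doing arithmetic through indifference conditions is a familiar idea (Daskalakis et al., 2009). Here we need as many folds as possible from a single state.

Let $\mathrm{Ch}_A$ be the Chebyshev polynomial, defined by $\mathrm{Ch}_A(\cos\omega)=\cos A\omega$.

**Lemma 1.** *There is an $A\times A$ pencil $C$ with $C^1\ge0$ and the following property. If a pencil $\tilde C$ is close enough to $C$, and $B$ is close enough to $-I/2$, then for every $x\in X$ the game $(\tilde C(x),B)$ has a unique equilibrium, which is completely mixed. The row player's payoff does not depend on $B$. As $\tilde C\to C$, it tends to $\mathrm{Ch}_A(x)$ uniformly with two derivatives.*

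*Proof.* Put $q=(x+3)/6$. Consider the chain on $\{0,\dots,A-1\}$ that moves from $b$ to $b+1$ at rate $(A-1-b)q$, and to $b-1$ at rate $b(1-q)$. Let $L_{bb}$ be the total rate out of $b$. For $a\ne b$, let $-L_{ab}$ be the rate from $b$ to $a$. The columns of $L$ sum to zero. By irreducibility and detailed balance, its kernel is spanned by

$$\beta_b(x)=\binom{A-1}{b}q^b(1-q)^{A-1-b}.$$

The $\beta_b$ form a basis of the polynomials of degree less than $A$. Hence there are constants $w_*>0$ and $w_b$ with

$$\mathrm{Ch}_A(x)=Ax+w_*x\beta_{A-1}(x)+\sum_bw_b\beta_b(x).$$

Define

$$C(x)_{ab}=L_{ab}+Ax+w_*x\,\mathbf 1[b=A-1]+w_b.$$

The term $Ax$ ensures $C^1\ge0$.

Let $(p,y)$ be an equilibrium of $(C(x),-I/2)$. Then $p$ is supported on maximizers of $Ly$, and $y$ on minimizers of $p$. Suppose $Ly\ne0$. Its entries sum to zero, so $p$ omits some action and uses only actions with $(Ly)_a>0$. Such actions have $y_a>0$, because $L$ is nonpositive off the diagonal. But $\min p=0$, so $y$ avoids the support of $p$, a contradiction. Thus $y=\beta(x)$, $p$ is uniform, and the payoff is $\mathrm{Ch}_A(x)$.

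Limits of equilibria are equilibria, and $X$ is compact. So all equilibria of nearby games are completely mixed. They solve the two systems

$$\tilde C(x)y=v\mathbf 1,\ \ \mathbf 1^\top y=1
\qquad\text{and}\qquad
B^\top p=v'\mathbf 1,\ \ \mathbf 1^\top p=1.$$

Both are nonsingular at $(C,-I/2)$. For the first, a homogeneous solution has $Ly$ constant, hence zero, and then $\mathbf 1^\top y=0$ forces $y=0$. The second is immediate. They remain nonsingular nearby, and Cramer's rule gives the remaining claims. ∎

Changes of support allow many more folds. The next game is an imitation game (McLennan & Tourky, 2010). It iterates the tent map $\tau(x)=1-2|x|$, as Telgarsky (2016) does with neural networks.

**Lemma 2.** *Let $k=A-1$. There is an $A\times A$ pencil $C$, with $C^1_{ab}\ge0$ depending only on $a$, such that the following hold for $\tilde C$ close enough to $C$ and $B$ close enough to $I/2$.*

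1. *All equilibria of $(\tilde C(x),B)$ give the row player the same payoff $\tilde g(x)$, which is continuous on $X$ and independent of $B$.*
2. *$X$ splits into at most $2^k$ intervals. In their interiors the equilibrium is unique and $\tilde g$ is smooth.*
3. *As $\tilde C\to C$, we have $\tilde g\to\tau^{\circ k}$, $|\tilde g'|\to2^k$ and $\tilde g''\to0$, uniformly on these interiors.*

*Proof.* Put $\Lambda=7^k$, $h_0=x$, and $h_a=1+2h_{a-1}-4\Lambda y_a$ for $1\le a\le k$. Affine functions on the hyperplane $\mathbf 1^\top y=1$ extend to linear ones, so we may define $C$ by

$$(Cy)_0=h_k,\qquad (Cy)_a=h_k+h_{a-1}-\Lambda y_a\quad(a\ge1).$$

The coefficient of $x$ is $2^k$ in row 0 and $2^k+2^{a-1}$ in row $a\ge1$.

Call a strategy $y$ *stable* if it is supported on maximizers of $\tilde C(x)y$. If $B$ differs from $I/2$ by less than $1/(4A)$ in each entry, no column outside the support of $p$ is a best response. Every equilibrium therefore satisfies

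$$\operatorname{supp}y\subseteq\operatorname{supp}p\subseteq\arg\max\tilde C(x)y.\tag{1}$$

In particular, its $y$ is stable.

First take $\tilde C=C$. A stable $y$ satisfies $\Lambda y_a=(h_{a-1}-v)_+$ for $a\ge1$, where $v=\max Cy-(Cy)_0\ge0$. Thus $|h_a|\le1+6|h_{a-1}|$. This gives $|h_a|\le2\cdot7^a$ and $\sum_{a\ge1}y_a<1/3$. So $y_0>2/3$, $v=0$, and $h_a=\tau(h_{a-1})$. The payoff is $\tau^{\circ k}(x)$.

By compactness, stable strategies for nearby $\tilde C$ have $y_0>0$, and their payoffs tend uniformly to $\tau^{\circ k}$. After eliminating $y_0$, they solve the linear complementarity problem

$$y_a\ge0,\qquad l_a:=(\tilde Cy)_0-(\tilde Cy)_a\ge0,\qquad y_al_a=0\qquad(1\le a\le k).$$

Such a problem has exactly one solution when all principal minors of its matrix are positive (Samelson et al., 1958). For $C$ the matrix is triangular with diagonal $\Lambda$, so the condition holds for nearby $\tilde C$. The stable strategy is therefore unique, and hence continuous in $x$. This proves item 1.

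For $\Gamma\subseteq\{1,\dots,k\}$, solve $l_a=0$ on $\Gamma$ and $y_a=0$ off $\Gamma$. For $C$ this gives $h_a=1\pm2h_{a-1}$, so $h_a$ has slope $\pm2^a$ in $x$. The remaining variables are $y_a=h_{a-1}/\Lambda$ on $\Gamma$ and $l_a=-h_{a-1}$ off $\Gamma$. All have nonzero slope.

For $\tilde C$ the solution is close with two derivatives, by Cramer's rule, so the remaining variables are strictly monotone. The $x$ at which they are all nonnegative form an interval, and in its interior they are all positive. These at most $2^k$ intervals cover $X$ and have disjoint interiors. In each interior, (1) holds with equalities, and the column player's nonsingular indifference equations determine $p$. Finally, $(\tilde Cy)_0$ is close with two derivatives to an affine function of slope $\pm2^k$. ∎

The third game is an amplifier. Let $E$ be a $2\times2$ matrix with $u=E_{00}-E_{10}>0$ and $w=E_{11}-E_{01}>0$. If the column player's matrix is near $-I/2$, the best responses cycle strictly. The equilibrium is then unique and completely mixed, with $y_0=w/(u+w)$. The row player receives

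$$E_{01}+(E_{00}-E_{01})\frac{w}{u+w}.\tag{2}$$

For $x\in X$ and

$$E_\mu(x)=\begin{pmatrix}\frac14&-\frac14\\[2pt] \frac14-3\mu+\mu x&-\frac14+3\mu+\mu x\end{pmatrix},$$

this payoff is $x/12$, however small $\mu>0$ is.

### 4.2 The Stochastic Game

In case (a), take $C$ from Lemma 1, $B=-I/2$ and $g=\mathrm{Ch}_A$. In case (b), take $C$ from Lemma 2, $B=I/2$ and $g=\tau^{\circ(A-1)}$. In both cases $g$ maps $[-1,1]$ into itself. Fix $m\ge1$ and put $D=d^m$.

The base game has an absorbing sink and a state $s_0$ leading to it. Both have one action and zero rewards. For $j=1,\dots,n$ it has the block of $m+3$ states shown in Table 1. Play starts at $s_n$.

*Table 1.* Block $j$, where $\phi_{j,0}=c_j$ and $\lambda_0=\gamma/6$.

| State | Row rewards | Column rewards | Next state |
|---|---|---|---|
| Noise $\nu_j$ | $E_{100\sigma}(0)$ | $-I/2$ | Sink |
| Sum $c_j$ (one action) | $0$ | $0$ | $\nu_j$ or $s_{j-1}$, equally likely |
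| Fold $\phi_{j,i}$, $1\le i\le m$ | $\lambda_iC^0$ | $B$ | $\phi_{j,i-1}$ with probability $\lambda_iC^1_{ab}/(\gamma\lambda_{i-1})$, otherwise sink |
| Amplifier $s_j$ | $E_{\gamma\lambda_m}(0)$ | $-I/2$ | Sink after row 0, $\phi_{j,m}$ after row 1 |

Choose $\lambda_1,\dots,\lambda_m>0$ in turn, each small enough for two purposes. First, the rewards and probabilities in the table are admissible. Second, the column player's matrix at a fold state is, up to an added constant, within half the distance of $B$ that the relevant lemma allows. This is possible because that player's values lie in $[-H,H]$ and the probability of avoiding the sink tends to zero with $\lambda_i$. At noise and amplifier states the transitions ignore the column, so continuation values do not affect the column player's best responses.

In the base game, if $V^1(\phi_{j,i-1})=\lambda_{i-1}x$, then $Q^1(\phi_{j,i})=\lambda_iC(x)$, and so $V^1(\phi_{j,i})=\lambda_ig(x)$. Define

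$$x_j=3V^1(s_j),\qquad z_j=V^1(c_j)/\lambda_0 .$$

Then $x_j=g^{\circ m}(z_j)/4$.

The following property of this map survives perturbation. Call a continuous $f:[-\frac12,\frac12]\to[-0.3,0.3]$ a *$D$-fold* if there is a set $Z$ of at most $2D$ points, including $\pm\frac12$, off which $f$ is twice continuously differentiable and

$$|f''|\le D^2,\qquad |f'(z)|\ge\frac{D\psi(z)}{10},\qquad\text{where }\psi(z)=\min\{1,\,D\operatorname{dist}(z,Z)\}.$$

Write $\theta_0=r^1(s_0)$ and $\theta_j=r^1(\nu_j,1,0)$.

**Lemma 3.** *Let $\sigma$ be small enough, depending on $A,\gamma,m$ but not on $n$. Then the game is of the kind required in Theorem 1. Moreover, in the smoothed game, conditionally on all rewards other than $\theta_0,\dots,\theta_n$,*

$$x_j=f_j(z_j),\qquad z_j=x_{j-1}+\xi_j.\tag{3}$$

*Here the $f_j$ are fixed $D$-folds, and $x_0,\xi_1,\dots,\xi_n$ are independent. The variable $x_0=3\theta_0+\mathrm{const}$ lies in $[-0.3,0.3]$. Each $\xi_j$ lies in $[-0.1,0.1]$ and has density at most $500$.*

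*Proof.* Consider any game in $\mathcal N$. The sink has value $O(\sigma)$, with constants independent of $n$. So the rescaled pencils at fold and amplifier states are within $O(\sigma)$ of their base versions. By Lemmas 1 and 2 and by (2), the map $f_j:z_j\mapsto x_j$ is defined on $[-\frac12,\frac12]$, with all intermediate inputs in the interior of $X$. It tends uniformly to $g^{\circ m}/4$ as $\sigma\to0$, so $|f_j|\le0.3$.

At $\nu_j$ we have $u,w\in[296\sigma,304\sigma]$. By (2), $|V^1(\nu_j)|\le1/300+O(\sigma)$. Also $x_0=O(\sigma)$ and $z_j=x_{j-1}+3V^1(\nu_j)+O(\sigma)$. Induction gives $|z_j|\le0.4$ for all $j$. Thus backward induction determines $V^1$. In case (a) it also gives a unique, completely mixed equilibrium, which is Assumption 1.

In the smoothed game the transitions are unperturbed, so (3) holds with

$$\xi_j=3V^1(\nu_j)+6r^1(c_j)/\gamma.$$

Under the conditioning, $\xi_j$ depends only on $\theta_j$. By (2),

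$$\frac{d\xi_j}{d\theta_j}=\frac{3(E_{00}-E_{01})w}{(u+w)^2}\ge\frac{3(0.45)(296)}{608^2\,\sigma}>\frac1{1000\sigma}.$$

Since $\theta_j$ has density $1/(2\sigma)$, the density bound follows.

In case (b), let $Z$ contain $\pm\frac12$ and every $z$ for which some fold state's input is an endpoint from Lemma 2. Each fold map has at most $d$ strictly monotone pieces, so $Z$ cuts the domain into at most $d^m$ pieces. On them $|f_j'|\to D/4$ and $f_j''\to0$. Hence $f_j$ is a $D$-fold. Almost surely $z_j\notin Z$ for every $j$, and then the equilibrium is unique.

In case (a), $g^{\circ m}=\mathrm{Ch}_D$, and $f_j\to\mathrm{Ch}_D/4$ with two derivatives. For $z=\cos\omega\in[-\frac12,\frac12]$,

$$\mathrm{Ch}_D'=\frac{D\sin D\omega}{\sin\omega},\qquad(1-z^2)\,\mathrm{Ch}_D''=z\,\mathrm{Ch}_D'-D^2\cos D\omega.$$

Hence $|\mathrm{Ch}_D''|\le2D^2$. If $|\mathrm{Ch}_D'|<D/2$, then $|\cos D\omega|>\sqrt3/2$, and so $|\mathrm{Ch}_D''|\ge D^2/2$. For small $\sigma$, therefore, $|f_j''|\le D^2$, and at each point either $|f_j'|\ge D/10$ or $|f_j''|\ge D^2/10$.

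The zeros of $\mathrm{Ch}_D'$ are simple, so $f_j'$ has at most $D-1$ zeros. Let $Z$ consist of these and $\pm\frac12$. Suppose $|f_j'(z)|<D/10$, and move from $z$ in the direction in which $|f_j'|$ decreases. It falls at rate at least $D^2/10$ until $Z$ is reached. Thus $|f_j'(z)|\ge D^2\operatorname{dist}(z,Z)/10$, as required. ∎

### 4.3 Error Propagation

A large derivative is not enough for a lower bound. We need a tiny interval of models to be spread almost evenly over a fixed range of values. The argument adapts the method of hyperbolic times (Alves et al., 2000). Set

$$\alpha=10^{-8},\qquad\rho=\frac{\alpha^2}{1600},\qquad\eta=\left(\frac{20}{\alpha D}\right)^n,$$

and assume $D\ge40/\alpha^2$. For given $\xi_1,\dots,\xi_n$, let $F$ be the map $x_0\mapsto x_n$ that (3) defines on $[-0.4,0.4]$.

**Lemma 4.** *Fix $x_0\in[-0.3,0.3]$. With probability at least $0.99$ over the $\xi_j$, the point $x_0$ is* good *in the following sense. It lies in an interval of length at most $\eta$ that $F$ maps diffeomorphically onto $[F(x_0)-\rho,F(x_0)+\rho]$, and on which $|F'|$ varies by a factor of at most $3$.*

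*Proof.* Let $\psi_j=\psi(z_j)$, computed with the set $Z$ of $f_j$. Given $\xi_1,\dots,\xi_{j-1}$, for $t<1$ we have

$$\Pr(\psi_j\le t)\le2D\cdot\frac{2t}{D}\cdot500=2000t.$$

The conditional mean of $\psi_j^{-1/2}$ is therefore at most $\int_0^\infty\min\{1,2000/t^2\}\,dt<90$.

Write $\ell=n-j+1$. Markov's inequality gives $\Pr(\psi_j\cdots\psi_n<\alpha^\ell)\le0.009^\ell$. These bounds sum to less than $0.01$. So assume that $\psi_j\cdots\psi_n\ge\alpha^\ell$ for every $j$. In particular, $\psi_j\ge\alpha^\ell$.

Define $\rho_n=\rho$ and $\rho_{j-1}=20\rho_j/(D\psi_j)$. Then $\rho_{j-1}\le\rho\,(20/(\alpha D))^\ell$. The numbers $\chi_j=40D\rho_{j-1}/\psi_j$ satisfy

$$\sum_j\chi_j\le40D\rho\sum_{\ell\ge1}\left(\frac{20}{\alpha^2D}\right)^\ell\le\frac{1600\rho}{\alpha^2}=1.$$

In particular $\rho_{j-1}\le\psi_j/(40D)$, so the interval of radius $\rho_{j-1}$ about $z_j$ misses $Z$. On that interval the bound on $f_j''$ gives $|f_j'|\ge D\psi_j/20$. Hence $f_j$ maps it monotonically over the interval of radius $\rho_j$ about $x_j$. The variation of $\log|f_j'|$ on it is at most

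$$\frac{2\rho_{j-1}D^2}{D\psi_j/20}=\chi_j.$$

Now pull $[x_n-\rho,x_n+\rho]$ back through these branches. The result is an interval containing $x_0$, of length at most $2\rho_0\le\eta$, on which $\log|F'|$ varies by at most $1$. ∎

*Proof of Theorem 1.* Put $\epsilon_0=\rho/1000$. Reveal everything except $\theta_0$, and let the learner use $N\le\eta^{-2}/100$ samples. The variable $x_0$ is uniform on an interval of length $6\sigma$. For large $n$, divide this interval into equal cells of length between $\eta$ and $2\eta$.

Consider a modified experiment whose samples are generated as if $x_0$ were the midpoint of its cell. This moves $\theta_0$ by at most $\eta/3$. By the chain rule, the Kullback–Leibler divergence between the two transcripts is at most $N\eta^2/18$. By Pinsker's inequality, the success probability changes by at most $\eta\sqrt N/6<0.02$.

In the modified experiment, condition on the revealed rewards, the cell $W$, and the learner's answer $v/3$. Then $x_0$ is still uniform on $W$, and success means $|F(x_0)-v|\le3\epsilon_0$.

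Suppose $x_0$ is good and successful. Let $U=(v-\rho/2,v+\rho/2)$, and let $J$ be the connected component of $F^{-1}(U)$ containing $x_0$. Since $3\epsilon_0<\rho/2$, the component $J$ lies in the interval of Lemma 4 and is mapped onto $U$. Successful points therefore occupy at most a fraction $3\cdot6\epsilon_0/\rho=0.018$ of $J$.

Distinct such components are disjoint and lie within $\eta$ of $W$, so their total length is at most $3|W|$. Thus $x_0$ is good and successful with probability at most $0.054$. The original success probability is at most

$$0.054+0.01+0.02<0.1.$$

It remains to count states. Choose $m$ so large that $D\ge40/\alpha^2$ and

$$(\alpha d^m/20)^2\ge d^{(2-\kappa/2)(m+3)}.$$

Then choose $\sigma$ by Lemma 3. Take $n=\lfloor(S-2)/(m+3)\rfloor$, and pad the game with one-action states leading to the sink. For large $S$,

$$\frac{\eta^{-2}}{100}\ge\frac{d^{(2-\kappa/2)(S-m-5)}}{100}\ge d^{(2-\kappa)S}.\qquad∎$$

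### 4.4 Sufficient Accuracy

We now allow any base game, including those with cycles. We use three published facts.

- **Degree** (Heintz, 1983). The degrees of the irreducible components of a complex algebraic set sum to at most the product of the degrees of its defining equations. Taking the closure of a linear image increases neither this sum nor the dimension. A proper algebraic subset of $\mathbb C^K$ whose sum is at most $\Delta$ lies in a hypersurface of degree at most $\Delta$.
- **Tubes** (Basu & Lerario, 2023, Theorem 1.1). A uniform point in a Euclidean ball of radius $R$ in $\mathbb R^K$ lies within distance $t$ of the zero set of a nonzero polynomial of degree at most $\Delta$ with probability at most $16eK\Delta t/R$.
- **Components** (Basu et al., 2005). A set defined by sign conditions on $h$ polynomials of degree at most 3 in $k$ real variables has at most $\sum_{j\le k}\binom hj4^j\cdot3\cdot5^{k-1}\le5^{h+k}$ connected components.

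*Proof of Theorem 2.* Let $\eta\le\sigma$ now denote an accuracy to be chosen. By Gaussian and Hoeffding tail bounds, $\eta^{-2}\,\mathrm{poly}(S,A,H,1/\delta)$ samples ensure the following with probability at least $1-\delta/2$. All reward errors are at most $\eta/2$, and all transition errors are at most $\eta/(2H)$ in $\ell_1$. Assume this holds.

Transition errors can be moved into the rewards. An equilibrium of $(r',T')$ with values $V$ is also an equilibrium, with the same values, of

$$\big(r'+\gamma(T'-T)V,\ T\big),\tag{4}$$

since the matrices $Q$ agree. If $(r',T')$ lies on the segment between the true and empirical games, the rewards in (4) are within $\eta$ of $r$ in max norm.

*Part (a).* The segment lies in $\mathcal N$. The equilibrium is unique along it, and so varies continuously. If $|\hat V^i(s)-V^i(s)|>\epsilon$, some game on the segment has $V^i(s)=v$, where $v$ is one of at most $3H/\epsilon$ multiples of $\epsilon$. By (4), $r$ is then within $\eta$ of rewards that, with transitions $T$, have a completely mixed equilibrium with $V^i(s)=v$.

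At such an equilibrium player $i$ is indifferent among all actions. This gives determinant equations like those of Shapley and Snow (1950):

$$V^i(s)=v,\qquad\det\!\big(Q^i(s')-V^i(s')\mathbf 1\mathbf 1^\top\big)=0\quad\text{for every state }s'.$$

Regard these as equations in the rewards and $V^i$, on $\mathbb C^{K+S}$. The product of their degrees is at most $A^S$. Replacing each matrix $r^i(s')$ by the matrix inside its determinant is an invertible linear change of variables. After it, the $S+1$ equations involve disjoint sets of variables. The solution set therefore has dimension $K-1$.

By the degree facts, the rewards in question lie in the zero set of a nonzero polynomial of degree at most $\Delta=A^S$. Taking its real or imaginary part, we may assume that it is real.

To apply the tube bound to a cube, put $R=\sigma/K$. Draw a center uniformly from the cube of half-width $\sigma+R$ about the base rewards. Then draw a uniform point in the ball of radius $R$ about that center. On the original cube, this point has density $(2\sigma+2R)^{-K}\ge e^{-1}(2\sigma)^{-K}$. Taking $t=\sqrt K\eta$, we find that $r$ is within $\eta$ of the zero set in max norm with probability at most $120K^{5/2}\Delta\eta/\sigma$.

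There are at most $6SH/\epsilon$ choices of $(i,s,v)$. So it suffices to take

$$\eta=\frac{\sigma\epsilon\delta}{1440\,SHK^{5/2}\Delta}.$$

*Part (b).* Cover $[-H,H]$ by at most $3H/\epsilon$ closed intervals of length $\epsilon$. Fix one of them, $U$, and fix $i$ and $s$. Let $Y_0\subseteq\mathbb R^K$ be the set of rewards that, with transitions $T$, have an equilibrium with $V^i(s)\in U$. Let $Y_j=Y_{j-1}+[-\eta,\eta]\mathbf e_j$, where $\mathbf e_j$ is the $j$th coordinate vector. If the learner errs at $(i,s)$ with an answer in $U$, then (4) gives $r\in Y_K\setminus Y_0$.

Membership in $Y_j$ has a short description. Take candidate strategies and values with $V^i(s)\in U$. For a row action $a$ at a state $s'$, where the strategies are $(p,y)$, put

$$G=\sum_by_bQ^1(s',a,b)-V^1(s').$$

Equilibrium requires $G\le0$, with equality if $p_a>0$. Changing the first $j$ rewards by at most $\eta$ can add to $G$ exactly the numbers in $[-w,w]$. Here $w$ is $\eta$ times the sum of $y_b$ over the changeable entries of that row. The requirement can therefore be met exactly when

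$$G\le w\qquad\text{and}\qquad p_a(G+w)\ge0.$$

Column actions are treated in the same way. Different choices of player, state and action involve disjoint rewards, so all the requirements can be met independently.

The intersection of $Y_j$ with any line is thus the projection of a set defined by $O(AS)$ polynomials of degree at most 3 in $O(AS)$ variables. It has at most $\Delta=2^{O(AS)}$ components. On each line parallel to $\mathbf e_j$, the set $Y_j\setminus Y_{j-1}$ therefore has length at most $2\eta\Delta$. By Fubini's theorem,

$$\Pr(r\in Y_K\setminus Y_0)\le K\Delta\eta/\sigma.$$

Summing over $(i,s,U)$ shows that $\eta=\sigma\epsilon\delta/(12SHK\Delta)$ suffices. ∎

## 5. Discussion

We first note the limits of the theorems, and then what they imply for learning algorithms.

### 5.1 Applicability of the Theorems

The bounds match as growth rates in $S$. In Theorem 1, $\sigma$ depends on $A$, $\gamma$ and $\kappa$, and the absolute constant $\epsilon_0$ is very small. We have not tried to optimize either. Under Assumption 1 the exponent is exact. In general it is determined only up to an absolute constant factor.

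Smoothing changes every reward but adds no transitions. Perturbations that connect all states to one another are not covered by the lower bound. Uniqueness refers to stationary equilibria, and does not exclude equilibria sustained by threats that are not credible.

### 5.2 Learning in General-Sum Games

Theorem 1 applies to every learning rule, including Hu and Wellman's. The games of part (a) have no cycles apart from the sink, and every state's matrix game has a unique equilibrium. So neither cycling nor equilibrium selection causes the difficulty, and a small discount factor does not remove it. Bowling's strengthened assumption, that all stage equilibria are global optima or all are saddle points, makes the backup a contraction. No guarantee that replaces it by uniqueness and complete mixing can have sample complexity subexponential in $S$.

The lower bound extends to policies in two ways. First, by (2), $V^1(s_n)$ is an affine function of the column player's probability $y_0$ at $s_n$. Its coefficients are among the revealed information, and its slope is less than one. Estimating that probability to within $\epsilon_0$ is therefore just as hard.

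Second, the informed learner can evaluate any policy pair to within $\sigma$, because $s_0$ is visited at most once. Taking $\sigma\le\epsilon_0/2$, it is just as hard to return policies whose true value is within $\epsilon_0/2$ of the equilibrium value. With noisy rewards, the answer to the question of Subramanian et al. is thus negative at every subexponential sample size, even for smoothed games. Conversely, (4) shows that the model-based policies have true value within $H\eta$ of $\hat V$. So the answer is positive, for each player and state, at the sample sizes of Theorem 2.

## 6. Conclusion

This paper examined how accurate a model must be before its equilibrium values can be trusted. For smoothed two-player games whose equilibrium is unique and completely mixed throughout a neighborhood, accuracy $A^{-S}$ suffices up to polynomial factors, and the exponent cannot be improved. For unrestricted smoothed games the worst-case rate is $2^{-\Theta(AS)}$. The amplification that Bowling found in a single state can therefore persist through a whole game, for most nearby choices of rewards.
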